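# Overcoming Sublinear Scaling in Bandit Exploration: A Short Analysis of Adaptive Parallel Racing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when arm pulls share a divisible resource whose speed-up is sublinear. Thananjeyan et al. (2021) proposed Adaptive Parallel Racing (APR) for this problem. Their main theorem bounds its running time by the value of a dynamic program, times a sub-polynomial factor in the number of arms. Their proof aligns the algorithm with an optimal schedule and separates five kinds of stages. We give a self-contained proof without the alignment or the cases: one inequality holds in every round but the last, and its product over rounds telescopes. For $n$ arms and growth rate $\beta$, the argument also lowers the factor $\beta^{4\sqrt{\log_\beta n}}$ to $\beta^{\sqrt{2\log_\beta n}}$. An example shows that the constant $\sqrt2$ cannot be reduced for APR.

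## 1 Introduction

In best-arm identification (BAI), a learner samples from $n$ unknown distributions, called arms, and must name the one with the largest mean. Suppose that each sample is the output of a simulation on a shared cluster. Small batches of simulations finish quickly, so poor arms can be discarded early. Large batches use the cluster more efficiently, but may spend many samples on arms that were almost ready to be discarded.

Thananjeyan et al. (2021) model this trade-off with a concave function $\lambda$, where a batch of $m$ pulls takes time $\lambda(m)$. Their algorithm, APR, divides each batch evenly among the surviving arms and multiplies the time allowed per batch by $\beta$ after every round. Their main result (their Theorem 1) compares APR with a planner who knows how many pulls each elimination requires. The planner's time is the value of a dynamic program (DP).

**Our contributions** are the following. First, we give a short proof of that theorem, for the same algorithm and under the same assumptions. We compare APR with the duration of a single batch, so the DP plays no part in the analysis of the rounds. The only outside tools are Doob's maximal inequality and the fact that a concave function on a polytope is minimized at a vertex. Second, the proof gives a stronger bound, and we exhibit instances on which this bound is tight up to a constant factor.

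### Related work

Sampling all surviving arms equally and discarding those that fall behind goes back to Paulson (1964). Jamieson et al. (2014) built confidence intervals for BAI from the law of the iterated logarithm, and Jun et al. (2016) used them for racing with a fixed batch size. APR takes its confidence radius, and its analysis takes the thresholds $\bar N_i$, from the latter work. The closest earlier work is Thananjeyan et al. (2021), to whom the model, the algorithm and the DP are due. We know of no other proof of their theorem.

Several of our ingredients are standard. The concentration argument is the dyadic peeling used in finite laws of the iterated logarithm (see Jamieson et al., 2014). We apply it to differences of paired samples, which Paulson (1964) and Kaufmann et al. (2016) also use. Our quantity $H$ is a version of the complexity $\max_i i\Delta_i^{-2}$ of Audibert et al. (2010). Finally, the DP is a lot-sizing recursion of the type introduced by Wagner and Whitin (1958), and our proof that it is monotone is the classical extreme-point argument for concave costs (Zangwill, 1968).

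## 2 Description of the Environment

We use the model of Thananjeyan et al. (2021). Let $n\ge2$. All rewards are independent, and those of arm $i$ follow a $1$-sub-Gaussian distribution with mean $\mu_i\in[0,1]$. That is, $\mathbb E e^{\theta(X-\mu_i)}\le e^{\theta^2/2}$ for all real $\theta$. For the analysis, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and put $\Delta_i=\mu_1-\mu_i$ for $i\ge2$. We write $\log$ for the natural logarithm.

Running $m$ pulls in parallel takes time $\lambda(m)$. The *scaling function* $\lambda$ is a known increasing concave map from $[0,\infty)$ onto itself, with $\lambda(0)=0$. Concavity makes $\lambda(x)/x$ nonincreasing, and hence

$$
\lambda(x+y)\le\lambda(x)+\lambda(y),\qquad \lambda(cx)\le c\,\lambda(x)\qquad(x,y\ge0,\ c\ge1). \tag{1}
$$

## 3 Fixed Confidence Setting

Given $\delta\in(0,1)$, the goal is to return arm $1$ with probability at least $1-\delta$, in as little time as possible.

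The benchmark is defined as follows. For a vector $z$ with $z_2\ge\dots\ge z_n\ge0$, set $z_{n+1}=0$, $\mathcal T_{n+1}(z)=0$, and

$$
\mathcal T_j(z)=\min_{j\le k\le n}\Big(\lambda\big(k(z_j-z_{k+1})\big)+\mathcal T_{k+1}(z)\Big),\qquad j=n,\dots,2. \tag{2}
$$

Here $z_i$ stands for the number of pulls per arm needed to discard arm $i$. Choosing $k$ amounts to discarding arms $j,\dots,k$ with one batch. Let $T^\star=\mathcal T_2\big((\Delta_i^{-2})_{i=2}^n\big)$.

### 3.1 The Algorithm

We regard the rewards of each arm as an infinite sequence drawn in advance, and write $\widehat\mu_i(N)$ for the average of the first $N$ rewards of arm $i$. Define

$$
\omega=\sqrt{\frac{\delta}{6n}},\qquad D(N)=\sqrt{\frac{4\log\big(\log_2(2N)/\omega\big)}{N}}.
$$

> **Algorithm 1: Adaptive Parallel Racing** (Thananjeyan et al., 2021)
>
> **Input:** $\delta\in(0,1)$ and $\beta>1$. Set $S_1=\{1,\dots,n\}$ and $N_0=0$.
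>
> For $r=1,2,\dots$:
>
> 1. Let $t_r=\beta^{r-1}\lambda(n)$, $s_r=|S_r|$ and $q_r=\lfloor\lambda^{-1}(t_r)/s_r\rfloor$.
> 2. Run one batch with $q_r$ pulls of every arm in $S_r$, and set $N_r=N_{r-1}+q_r$.
> 3. For $i\in S_r$, let $L_i=\widehat\mu_i(N_r)-D(N_r)$ and $U_i=\widehat\mu_i(N_r)+D(N_r)$.
> 4. If some $i\in S_r$ has $L_i>U_j$ for all $j\in S_r\setminus\{i\}$, return $i$.
> 5. Otherwise, set $S_{r+1}=\{i\in S_r: U_i>\max_{j\in S_r}L_j\}$.

Round $r$ takes time $\lambda(s_rq_r)\le t_r$. Also $q_r\ge1$, because $\lambda^{-1}(t_r)\ge n\ge s_r$.

### 3.2 Upper Bound

For $2\le i\le n$, let

$$
\ell_i=\log\!\Big(\frac2\omega\log_2\frac{192}{\Delta_i^2\omega}\Big),\qquad
\bar N_i=1+\big\lfloor 64\Delta_i^{-2}\ell_i\big\rfloor .
$$

The vector $\bar N=(\bar N_i)_{i=2}^n$ is nonincreasing. Since $\omega<1/e$ and $\Delta_i\le1$, we have $1\le\ell_i\le\ell_2$. Finally, let

$$
H=\max_{2\le i\le n} i\,\bar N_i .
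$$

**Theorem 1.** *Let $\beta>1$, and let the arms and $\lambda$ be as in Section 2. With probability at least $1-\delta$, Algorithm 1 returns arm $1$ after a total time*

$$
T\le 2\,\frac{\beta^{2+\sqrt{2\log_\beta n}}}{\beta-1}\,\lambda(H). \tag{3}
$$

*Moreover,*

$$
\lambda(H)\le\mathcal T_2(\bar N)\le 65\,\ell_2\,T^\star. \tag{4}
$$

Since $4\cdot65\le512$, inequalities (3) and (4) immediately give

$$
T\;\le\;4\,\frac{\beta^{3+4\sqrt{\log_\beta n}}}{\beta-1}\,\mathcal T_2(\bar N)
\;\le\;512\,\frac{\beta^{3+4\sqrt{\log_\beta n}}}{\beta-1}\Big(\ell_2\vee\frac1{64}\Big)T^\star .
$$

These are the two bounds in Theorem 1 of Thananjeyan et al. (2021). Their restriction $\beta\le n$ is not needed.

**Example 1.** Take $\beta=2$ and $\lambda(x)=x$, so that (3) reads $T\le8\cdot2^{\sqrt{2\log_2n}}H$. In Appendix C we construct, for infinitely many $n$, instances with

$$
T\ge\tfrac19\,2^{\sqrt{2\log_2n}}\,H
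\qquad\text{and}\qquad
\mathcal T_2(\bar N)\le\big(1+\sqrt{2\log_2n}\big)H .
$$

Thus the constant $\sqrt2$ in the exponent cannot be reduced, even if $\lambda(H)$ is replaced by $\mathcal T_2(\bar N)$. The proof of Theorem 1 does not use this example.

**Proof Sketch:** With high probability, arm $i$ is gone once it has been pulled $\bar N_i$ times. Hence the arms that *survive* round $r$ receive at most $H$ pulls in that round. They make up a fraction $s_{r+1}/s_r$ of the batch, so, allowing a factor of $2$ for rounding,

$$
t_r\le 2\lambda(H)\,\frac{s_r}{s_{r+1}} .
$$

Once $t_r$ passes $2\lambda(H)$, successive rounds must therefore divide the number of arms by at least $1,\beta,\beta^2,\dots$. The product of these factors is at most $n$, which leaves room for only about $\sqrt{2\log_\beta n}$ more rounds. Appendices A and B contain the complete proof.

**Comparison to Prior Work:** Thananjeyan et al. (2021) assign each pull to a stage of an optimal DP schedule and sort the stages of APR into five cases. One case uses the observation that the number of arms cannot often shrink by a fixed factor $\beta^{\sqrt{\log_\beta n}}$. Our product builds on that observation. The new point is that *every* round longer than $2\lambda(H)$, except the last, forces a proportional shrinkage. This removes the threshold, the other four cases and the optimal schedule from the analysis.

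Our supporting lemmas also settle two details of the original argument. First, it invokes a concentration bound at scale $1/2$, as for rewards in $[0,1]$. By comparing each arm directly with arm $1$, we cover all $1$-sub-Gaussian rewards with the same radius $D$. Second, it passes from $\mathcal T_2(\bar N)$ to $T^\star$ by bounding $\bar N_j-\bar N_k$ by a multiple of $\Delta_j^{-2}-\Delta_k^{-2}$. Because of rounding, the former can equal $1$ while the latter is arbitrarily small. We use monotonicity of the DP instead.

## 4 Summary

The running time of APR is controlled by one fact: a long round is either the last one or discards most of the remaining arms. Multiplying this fact over rounds proves the main theorem of Thananjeyan et al. (2021), with the best possible constant in the exponent. Example 1 is specific to APR, and leaves open how small the overhead of other algorithms can be.

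## A Properties of the Dynamic Program

The following lemma is needed only for (4).

**Lemma 1.** *Let $z$ and $z'$ be nonnegative nonincreasing vectors indexed by $2,\dots,n$.*

*(a) $\lambda(kz_k)\le\mathcal T_2(z)$ for $2\le k\le n$.*

*(b) If $c\ge1$ and $z\le cz'$ coordinatewise, then $\mathcal T_2(z)\le c\,\mathcal T_2(z')$.*

*Proof.* Let $W(z)$ be the set of nonincreasing vectors $w\ge z$. With $w_{n+1}=0$, we claim that

$$
\mathcal T_2(z)=\min_{w\in W(z)}C(w),\qquad\text{where } C(w)=\sum_{k=2}^n\lambda\big(k(w_k-w_{k+1})\big). \tag{5}
$$

Call $w$ a *staircase* if $\{2,\dots,n\}$ can be cut into intervals so that $w$ equals $z_j$ throughout the interval starting at $j$. Staircases belong to $W(z)$, and unrolling (2) shows that $\mathcal T_2(z)$ is the minimum of $C$ over staircases.

Replacing every $w_k$ by $\min(w_k,z_2)$ keeps $w$ in $W(z)$ and increases no difference $w_k-w_{k+1}$. So in (5) we may minimize over the polytope $P=\{w\in W(z):w_2=z_2\}$, where the concave function $C$ attains its minimum at a vertex. If a maximal run of equal entries $w_j=\dots=w_k$ has $w_j>z_j$, then $j>2$, and the run can be shifted slightly both up and down within $P$. Thus every vertex is a staircase, which proves (5).

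For (a), every $w\in W(z)$ satisfies, by (1),

$$
C(w)\ge\lambda\Big(\sum_{i=k}^n i(w_i-w_{i+1})\Big)\ge\lambda(kw_k)\ge\lambda(kz_k).
$$

For (b), if $w\in W(z')$, then $cw\in W(z)$, and $C(cw)\le c\,C(w)$ by (1). ∎

## B Proof of the Upper Bound in the Fixed Confidence Setting

### B.1 Confidence Intervals

**Lemma 2.** *With probability at least $1-\delta$,*

$$
\widehat\mu_1(N)-\widehat\mu_i(N)>\Delta_i-2D(N)\qquad\text{for all } i\ge2 \text{ and } N\ge1. \tag{6}
$$

*Proof.* Fix $i$ and let $Z_N=N\big(\Delta_i-\widehat\mu_1(N)+\widehat\mu_i(N)\big)$. This is a centered random walk with $\mathbb Ee^{\theta Z_N}\le e^{N\theta^2}$. For $u>0$, Doob's maximal inequality for the submartingale $e^{\theta Z_N}$, with $\theta=u/(2M)$, gives

$$
\mathbb P\Big(\max_{N\le M}Z_N\ge u\Big)\le e^{-\theta u}\,\mathbb Ee^{\theta Z_M}\le e^{-u^2/(4M)} .
$$

If (6) fails for arm $i$ at some $N$ with $2^{k-1}\le N<2^k$, then

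$$
Z_N\ge2ND(N)\ge\sqrt{8\cdot2^k\log(k/\omega)} .
$$

Taking $M=2^k$ shows that this has probability at most $\omega^2/k^2$. The sum over $k\ge1$ and $i\ge2$ is at most $2n\omega^2\le\delta$. ∎

**Lemma 3.** *If $i\ge2$ and $N\ge\bar N_i$, then $4D(N)\le\Delta_i$.*

*Proof.* Write $D(x)^2=4h(x)/x$ with $h(x)=\log(\log_2(2x)/\omega)$. For $x\ge2$ we have $xh'(x)=1/\log(2x)<1<h(x)$, so $D$ is strictly decreasing on $[2,\infty)$.

Let $a=64\Delta_i^{-2}$ and $y=3a/\omega\ge4$, so that $\ell_i=\log(\log_2(y^2)/\omega)$. Then $\ell_i\le\log_2(y^2)/\omega\le y/\omega$. Hence $2a\ell_i\le y^2$, that is, $h(a\ell_i)\le\ell_i$. Since $N\ge a\ell_i\ge2$, we get $16D(N)^2\le16D(a\ell_i)^2\le64/a=\Delta_i^2$. ∎

### B.2 Proof of Theorem 1

Assume (6), which holds with probability at least $1-\delta$. The rest of the argument is deterministic.

**Correctness:** Suppose that $1\in S_r$. By (6), every other arm $i\in S_r$ satisfies, in round $r$,

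$$
U_1-L_i>\Delta_i>0,\qquad L_1-U_i>\Delta_i-4D(N_r). \tag{7}
$$

By the first inequality, no arm $i\ge2$ is returned in this round. Since also $U_1>L_1$, arm $1$ is either returned or placed in $S_{r+1}$. By induction, arm $1$ is present in every round and is the only arm that can be returned.

**Time Complexity:** Let $r$ be any round in which the algorithm does not stop, and let $i$ be the largest index in $S_r$ with $U_i\ge L_1$. Since arm $1$ is not returned, $i\ge2$. Every $j\in S_{r+1}$ has $U_j>L_1$, so $s_{r+1}\le i$. The second inequality in (7) gives $4D(N_r)>\Delta_i$, so $q_r\le N_r<\bar N_i$ by Lemma 3. Therefore

$$
s_{r+1}\,q_r\le i\bar N_i\le H .
$$

Since $q_r\ge1$, it follows that $\lambda^{-1}(t_r)\le2s_rq_r\le2(s_r/s_{r+1})H$. Writing $\tau=2\lambda(H)$ and using (1), we obtain

$$
t_r\le\tau\,\frac{s_r}{s_{r+1}} . \tag{8}
$$

In particular $t_r\le n\tau$. As $t_r\to\infty$, the algorithm stops in some round $R$.

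Write $t_R=\tau\beta^x$. We claim that $x\le1+\sqrt{2\log_\beta n}$. We may assume $x\ge1$, and we put $m=\lfloor x\rfloor$. Since $H\ge n$, we have $t_1\le\tau$, and so $x\le R-1$. Thus rounds $R-m,\dots,R-1$ exist. Multiplying (8) over these rounds gives

$$
n\;\ge\;\frac{s_{R-m}}{s_R}\;\ge\;\prod_{j=1}^m\frac{t_{R-j}}{\tau}\;=\;\prod_{j=1}^m\beta^{x-j}\;=\;\beta^{m(2x-m-1)/2}\;\ge\;\beta^{(x-1)^2/2},
$$

where the last step uses $x-1\le m\le x$. This proves the claim. Summing the geometric series,

$$
T\le\sum_{r=1}^Rt_r\le\frac{\beta}{\beta-1}\,t_R\le2\,\frac{\beta^{2+\sqrt{2\log_\beta n}}}{\beta-1}\,\lambda(H),
$$

which is (3).

**Relation to the Dynamic Program:** Lemma 1(a) gives $\lambda(H)\le\mathcal T_2(\bar N)$. Since $\Delta_i\le1$ and $1\le\ell_i\le\ell_2$, we have $\bar N_i\le65\,\ell_2\,\Delta_i^{-2}$. Lemma 1(b) then gives $\mathcal T_2(\bar N)\le65\,\ell_2\,T^\star$. This proves (4). ∎

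## C Details of Example 1

Fix $\delta$ and an integer $m\ge1$, and let $n=2^{1+m(m+1)/2}$. Then $m\le\sqrt{2\log_2n}\le m+1$. Let $p$ be a large integer and put $R=p+m+1$. We first prescribe the sizes of the surviving sets:

$$
s_r=n\quad(r\le p),\qquad s_{p+j+1}=2^{-j}s_{p+j}\quad(0\le j\le m).
$$

Thus $s_R=2$. Set $s_{R+1}=1$. For $r\le R$, let $t_r=2^{r-1}n$, $q_r=t_r/s_r$ and $N_r=q_1+\dots+q_r$. The $q_r$ are integers that at least double at each step, so $N_r<2q_r<N_{r+1}$ for $r<R$.

Let all rewards be deterministic, with $\mu_1=1$. For $p\le r<R$, give the arms $i$ with $s_{r+2}<i\le s_{r+1}$ the gap $\Delta_i=2D(2q_r)$. For large $p$, all these gaps are at most $1$.

An arm $i\ge2$ present in round $r$ survives it exactly when $2D(N_r)>\Delta_i$. Since $2D(1)>1$ and $D$ is strictly decreasing on $[2,\infty)$, induction on the rounds shows that the arms with gap $2D(2q_r)$ last until round $r+1$ and no longer. So APR has the prescribed sizes and stops in round $R$. Hence

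$$
T\ge t_R=2^{m+1}t_p\ge2^{\sqrt{2\log_2n}}\,t_p .
$$

For an arm with gap $2D(2q_r)$, we have $64\Delta_i^{-2}=8q_r/h(2q_r)$, where $h$ is as in Lemma 3. As $p\to\infty$, both $h(2q_r)$ and $\ell_i$ are asymptotic to $\log\log q_r$, so $\bar N_i/q_r\to8$. For large $p$ we therefore have $i\bar N_i\le9s_{r+1}q_r=9t_p$. Thus $H\le9t_p$, which gives the first inequality of Example 1.

For the second, choose the intervals in (2) to be the $m+1$ groups of arms with equal gaps. A group ending at index $k$ contributes at most $k\bar N_k\le H$. Hence $\mathcal T_2(\bar N)\le(m+1)H\le(1+\sqrt{2\log_2n})H$. ∎
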